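\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Taylor-surface consensus approach for distributed robust optimization with optimal time and communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-time method is proposed for the distributed robust convex program (DRCP) in $n$ variables over uniformly jointly strongly connected directed networks. Firstly, the DRCP is rewritten as an intersection problem for the subdifferential graphs of the agents, and these graphs are approximated by quantized Taylor surfaces. Secondly, a termination rule is developed under which all agents return the same point. This point satisfies the semi-infinite constraints of every agent and is certified to be $\varepsilon$-optimal. Strict convexity is not needed, and $O(n\log(1/\varepsilon))$ floods of the network suffice. Thirdly, for subanalytic data, which may be nonsmooth and degenerate, it is proved that $r$ floods and $O(\log^{\beta_r}(1/\varepsilon))$ bits per agent suffice, where $\beta_r=1/(1-(n/(n+1))^r)$. Fourthly, a matching lower bound is proved for every $r$, including for randomized algorithms. Consequently, the smallest possible order of communication, $\log(1/\varepsilon)$ bits, is reached in $\ln\ln\ln(1/\varepsilon)/\ln(1+1/n)+O(1)$ floods, and this number is optimal up to the additive constant. Local computation is not restricted in these bounds. Finally, the construction is illustrated on a six-agent example.
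\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, agents that hold private costs and constraints must select one decision by exchanging messages with their neighbors \cite{nedic}. When the constraints depend on uncertain parameters and express safety requirements, the decision has to satisfy all of them for all parameter values \cite{bental}. It must also be available after a finite time and a finite amount of communication. This article determines how much of each is needed.

Several techniques have been developed for the resulting distributed robust convex program (DRCP). Scenario methods sample the uncertainty and give probabilistic guarantees \cite{you}. The cutting-plane consensus method builds outer approximations and becomes feasible in the limit \cite{burger}. The alternating gradient method of \cite{aravind} treats a shared semi-infinite constraint with doubly stochastic weights, and its suboptimality and constraint violation are $O(1/\sqrt K)$ after $K$ iterations.

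The starting point of this article is the cutting-surface consensus approach of Fu and Wu \cite{fuwu}, which builds on the right-hand side restriction of \cite{mitsos}. Their main result \cite[Theorem 3]{fuwu} assumes a Slater point, a strictly convex objective, and a uniformly jointly strongly connected (UJSC) network. It states that their algorithm stops after finitely many iterations, that each output satisfies its own agent's constraint, and that consensus and stagnation tests are met to given tolerances. Feasibility for the other agents is not obtained \cite[Remark 6]{fuwu}, and a suboptimality guarantee and a rate are left open. The follow-up work \cite{wufu} obtains a feasible consensus point of prescribed accuracy. It keeps strict convexity, assumes that finitely constrained distributed subproblems are solved exactly in finite time, and guarantees only that the number of iterations is finite.

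Quantitative results are available for related problems. Write $L=\log_2(1/\varepsilon)$ and fix the dimension. For two agents without private constraints, Tsitsiklis and Luo \cite{tl} showed that $\Omega(L)$ bits are necessary. They gave protocols with $O(L)$ rounds that use $O(L^2)$ bits for convex costs and $O(L)$ bits for smooth strongly convex costs. The dependence on the dimension and on the number of agents is studied in \cite{vww,ghadiri}, and trade-offs between rounds and bits for linear programs in \cite{akz}. In the centralized setting, quadratic local convergence for semi-infinite programs is known under the reduction ansatz and strong stability \cite{seidel}. Higher-order cutting-plane models give superlinear convergence under a growth condition at an isolated minimizer \cite{gebken}. A quadratic rate corresponds to order $\log L$ iterations. Thus, the motivation of this article is \emph{to find a common, jointly feasible and certified $\varepsilon$-optimal solution of the DRCP with the best possible trade-off between time and communication.}

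For this purpose, a Taylor-surface consensus approach is proposed. Firstly, each agent parametrizes the graph of the subdifferential of its constrained cost by analytic maps of $n$ variables. Secondly, it floods the network with quantized Taylor polynomials of these maps. Thirdly, all agents solve the same approximation problem, whose optimal value bounds the error. Finally, they either stop or expand again at the new solution. Early floods carry many coarse coefficients, and late floods carry a few precise ones. The contributions are as follows; see also Table~\ref{tab:compare}.
\begin{enumerate}
\item The conclusion of \cite[Theorem 3]{fuwu} is strengthened to exact consensus, joint feasibility and certified $\varepsilon$-optimality within $O(nL)$ floods, without strict convexity. This part combines classical tools.
\item For subanalytic data, $r$ floods and $O(L^{\beta_r})$ bits suffice, where
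\begin{equation}\label{eq:beta}
\theta=\frac{n}{n+1},\qquad \beta_r=\frac{1}{1-\theta^r}.
\end{equation}
No smoothness, uniqueness, strict complementarity or finiteness of the active index set is assumed. In particular, $O(L)$ bits and $O(\log\log L)$ floods suffice together.
\item A lower bound $\Omega(L^{\beta_r})$ is proved for every $r$. To the best of our knowledge, both sides of this trade-off are new for $r\ge2$, even for two agents with analytic strongly convex costs.
\end{enumerate}
The exponent $\beta_1=n+1$ is that of the classical entropy of analytic functions \cite{kt}. Approximating tame sets through Taylor polynomials of their parametrizations is an established idea \cite{yomdin}. The alternating induction in the lower bound is modeled on pointer chasing \cite{nw}.

\begin{table*}[t]
\caption{Guarantees for a fixed instance as $\varepsilon\to0$, where $L=\log_2(1/\varepsilon)$}
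\label{tab:compare}
\centering
\begin{tabular}{llllll}
\toprule
Literature & Setting & Feasibility & Accuracy guarantee & Iterations or floods & Bits per agent\\
\midrule
\cite{fuwu} & strictly convex & own constraint & none & finite & no bound\\
\cite{wufu} & strictly convex, exact subproblems & joint & yes & finite & no bound\\
\cite{aravind} & shared constraint & approximate & yes & $O(\varepsilon^{-2})$ & no bound\\
\cite{tl} & two agents, smooth, strongly convex & no private constraints & yes & $O(L)$ & $O(L)$\\
this article & convex & joint & yes & $O(L)$ & $O(L^2)$\\
this article & convex, subanalytic & joint & yes & $r$ & $\Theta(L^{\beta_r})$\\
this article & convex, subanalytic & joint & yes & $\Theta(\log\log L)$ & $\Theta(L)$\\
\bottomrule
\end{tabular}
\end{table*}

Section II describes the problem and the cost model. Section III develops the approach and proves the main theorem. Section IV works out an example, and Section V concludes. The lower bound is proved in the Appendix.

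Notation: $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_\infty$ are the Euclidean and maximum norms; $\mathbb B(x,\sigma)$ is a closed Euclidean ball; $I=[-1,1]^n$; $\vol$ is Lebesgue measure; $\partial$ is the convex subdifferential; $\nu$ is a multi-index of length $|\nu|$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $\varepsilon$, $r$, or the graph sequence.

\section{Problem Statement}
The agents $i\in\mathcal V=\{1,\ldots,m\}$, $m\ge2$, seek to solve
\begin{equation}\tag{DRCP}\label{DRCP}
\begin{aligned}
&\min_{x\in X} && F(x)=\sum_{i=1}^m f_i(x)\\
&\ \text{s.t.} && g_i(x,y_i)\le0\quad\forall y_i\in Y_i,\quad i\in\mathcal V.
\end{aligned}
\end{equation}
The set $X\subset\R^n$ is compact, convex and public, and $d_X$ is its diameter. By passing to its affine hull, we take $X$ to have nonempty interior, with $n\ge1$. The data $f_i,g_i,Y_i$ are private to agent $i$. The cost $f_i:X\to\R$ is convex and lower semicontinuous; closedness of this kind is implicit in the projections used in \cite{fuwu}. The function $g_i$ is continuous on $X\times Y_i$ and convex in $x$. The set $Y_i$ is any nonempty compact subset of a Euclidean space, so several semi-infinite constraints per agent are covered by taking disjoint unions. Put
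\[
\F_i=\{x\in X\mid g_i(x,y_i)\le0\ \forall y_i\in Y_i\},\quad \F=\bigcap_{i=1}^m\F_i,
\]
and let $F^*$ be the optimal value. An \emph{$\varepsilon$-solution} is a point $z\in\F$ with $F(z)\le F^*+\varepsilon$.

\begin{assumption}[Slater Point]\label{as:slater}
Some $\hat x\in X$ satisfies $g_i(\hat x,y_i)<0$ for all $y_i\in Y_i$ and $i\in\mathcal V$.
\end{assumption}

Time consists of slots $t=0,1,\ldots$. In slot $t$, each agent that has not stopped broadcasts a nonempty binary string. It is received by the agent's out-neighbors in a directed graph $\mathcal G(t)$.

\begin{assumption}[UJSC]\label{as:ujsc}
There is an integer $S\ge1$ such that the union of any $S$ consecutive graphs $\mathcal G(t)$ is strongly connected.
\end{assumption}

As in \cite{fuwu}, each agent knows $m$, $S$ and its own index. The \emph{traffic} of an execution is the largest total number of bits broadcast by one agent. Slots are grouped into \emph{phases} of length $\Delta=(m-1)S$.

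One phase suffices for a flood, in which every agent publishes a record. Indeed, let each agent keep broadcasting all records of the current phase that it knows. In every $S$ slots some edge leaves the set of agents that know a given record, unless this set is $\mathcal V$. Hence all agents know all records after $\Delta$ slots. With records of $b$ bits, such a phase adds at most $m\Delta(b+1)$ to the traffic.

\begin{remark}[Cost Model]
As is usual in communication complexity \cite{tl}, each agent has complete knowledge of its own data, and local computation is free. The local tasks below are heavier than those of \cite{fuwu}, and the records disclose approximations of the local data. No claim is made about computing time or privacy.
\end{remark}

\section{Main Results}
This section first constructs an approximation problem from Taylor surfaces. Then a termination rule is derived, together with a safeguard that reaches it for all convex data. Next, the Taylor-surface consensus algorithm is given. Finally, its time and traffic are bounded and shown to be optimal.

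\subsection{Approximation Problem of DRCP}
The approximation problem is obtained in two steps.

{\bf Step (i):} Reformulate the \eqref{DRCP} as an intersection problem. Let $\varphi_i$ equal $f_i$ on $\F_i$ and $+\infty$ elsewhere. It is a closed proper convex function, so the graph
\[
\Gamma_i=\{(x,p)\in\R^{2n}\mid p\in\partial\varphi_i(x)\}
\]
is closed. For $w=(w_1,\ldots,w_m)$ with $w_i=(x_i,p_i)\in\R^{2n}$, define the residual
\[
\res(w)=\sum_{i=1}^m\Vert x_i-x_1\Vert+\Big\Vert\sum_{i=1}^m p_i\Big\Vert.
\]
The triangle inequality gives
\begin{equation}\label{eq:lip}
|\res(w)-\res(w')|\le2m\sum_{i=1}^m\Vert w_i-w_i'\Vert.
\end{equation}

For an integer $h\ge1$, let $N_i(h)$ be the finite set of points $x^\circ\in h^{-1}\mathbb Z^n\cap X$ such that $\varphi_i\le h$ on $\mathbb B(x^\circ,1/h)$. Put $N_i(h)=\emptyset$ if $\min_Xf_i<-h$. A pair $(h,x^\circ)$ with $x^\circ\in\bigcap_iN_i(h)$ is called an \emph{anchor}.

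\begin{lemma}\label{lem:anchor}
Under Assumption~\ref{as:slater}, an anchor exists for every sufficiently large $h$. For any anchor and any $(x,p)\in\Gamma_i$,
\begin{equation}\label{eq:pbound}
\Vert p\Vert\le2h^2+h\,p^\top(x-x^\circ).
\end{equation}
Moreover, some $w^*\in\prod_i\Gamma_i$ satisfies $\res(w^*)=0$ and $\Vert p_i^*\Vert\le2mh^2$ for all $i$.
\end{lemma}
\begin{proof}
By continuity and compactness, $\F$ contains a relative neighborhood of $\hat x$ in $X$. It therefore contains a closed ball lying in the interior of $X$. Each $f_i$ is bounded above on this ball and bounded below on $X$. This proves the first claim.

For $p\ne0$, the subgradient inequality at $x^\circ+p/(h\Vert p\Vert)$ gives $h\ge-h+p^\top(x^\circ-x)+\Vert p\Vert/h$, which is \eqref{eq:pbound}. The case $p=0$ is trivial.

The function $\sum_i\varphi_i$ has a minimizer $x^*$. The domains of the $\varphi_i$ share an interior point, so the sum rule \cite[Theorem 23.8]{rock} yields $p_i^*\in\partial\varphi_i(x^*)$ with $\sum_ip_i^*=0$. Summing \eqref{eq:pbound} gives $\sum_i\Vert p_i^*\Vert\le2mh^2$.
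\end{proof}

{\bf Step (ii):} Replace the graphs by polynomial surfaces. The following assumption is needed only for the accelerated rates.

\begin{assumption}[Subanalytic Data]\label{as:sub}
The sets $X$ and $Y_i$ and the graphs of $f_i$ and $g_i$ are globally subanalytic.
\end{assumption}

Globally subanalytic sets are those obtained from semialgebraic sets and from graphs of analytic functions restricted to compact boxes by finitely many Boolean operations, products and projections \cite{vdm}. For instance, Assumption~\ref{as:sub} holds if $X$ and $Y_i$ are semialgebraic and $f_i,g_i$ are analytic near their domains. It is preserved by finite maxima, absolute values and Euclidean norms.

\begin{definition}[Chart and Atlas]
A \emph{chart} of agent $i$ is a map $\psi:I\to\Gamma_i$ with a holomorphic extension to $\{s\in\mathbb C^n\mid\Vert s\Vert_\infty<4n+2\}$ whose norm is bounded by an integer $M$. An \emph{$h$-atlas} is a finite list of charts whose images cover $\Gamma_i^h=\{(x,p)\in\Gamma_i\mid\Vert p\Vert\le2mh^2\}$.
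\end{definition}

\begin{lemma}\label{lem:atlas}
Under Assumptions~\ref{as:slater} and~\ref{as:sub}, each agent has an $h$-atlas for every $h$.
\end{lemma}
\begin{proof}
The set $\Gamma_i^h$ is compact. It is described by a first-order formula in the data, so it is subanalytic. Monotonicity of $\partial\varphi_i$ makes $(x,p)\mapsto x+p$ injective on $\Gamma_i^h$, so its dimension is at most $n$.

The uniformization theorem \cite[Theorem 0.1]{bm} states that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper real analytic map. Here the manifold is compact. In local coordinates centered at any of its points, the map has a bounded holomorphic extension to a small polydisc. Rescale this polydisc to radius $4n+2$. The rescaled unit cubes are neighborhoods of their centers, so finitely many of them cover the manifold. Dummy variables are added if the dimension is less than $n$.
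\end{proof}

Each agent fixes its atlases in advance, using only its own data.

\begin{lemma}[Taylor Surface]\label{lem:taylor}
Let $\psi$ be a chart, let $a\in I$, and let $k,\ell\ge1$ be integers. There is a polynomial map $\pi$ such that, for all $s\in I$,
\begin{equation}\label{eq:E}
\Vert\psi(s)-\pi(s)\Vert\le E(s):=2M\Big(\frac{\Vert s-a\Vert_\infty}{4}\Big)^k+2^{-k\ell}.
\end{equation}
For a receiver that knows $a$, the pair $(\pi,E)$ can be encoded in $Ck^{n+1}\ell$ bits, where $C$ depends only on $n$ and $M$.
\end{lemma}
\begin{proof}
By Cauchy's estimate, the Taylor coefficient of index $\nu$ at $a$ has norm at most $M(4n)^{-|\nu|}$. There are at most $n^j$ indices of length $j$. With $\delta=\Vert s-a\Vert_\infty\le2$, the terms of degree at least $k$ contribute at most $M\sum_{j\ge k}(\delta/4)^j\le2M(\delta/4)^k$.

Round each remaining coefficient to a dyadic vector within distance $2^{-k\ell}(2n)^{-k}$. The added error is at most $2^{-k\ell}$, because $\sum_{j<k}(2n)^j\le(2n)^k$. There are at most $k^n$ coefficients, and each takes $O(k\ell)$ bits.
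\end{proof}

We call $(\pi,E)$ the \emph{$(k,\ell)$-surface} of $\psi$ at $a$. Suppose that each agent has published a nonempty finite list of surfaces. The approximation problem is
\begin{equation}\tag{AP}\label{AP}
\min\ \res\big(\pi_1(s_1),\ldots,\pi_m(s_m)\big)+\sum_{i=1}^mE_i(s_i),
\end{equation}
where the minimum is over one surface $(\pi_i,E_i)$ from each list and over $s=(s_1,\ldots,s_m)\in I^m$. Ties here and below are broken lexicographically, so all agents obtain the same solution. For a tuple of charts, write $\psi(s)=(\psi_i(s_i))_i$, and likewise $\pi(s)$.

Let $\eta>0$ be the optimal value of \eqref{AP}, attained with the charts $\psi$ at $s$. By \eqref{eq:lip} and \eqref{eq:E},
\begin{equation}\label{eq:ap1}
\res(\psi(s))\le2m\eta.
\end{equation}
For the same reason, for any listed surfaces $(\pi_i',E_i')$ of charts $\psi_i'$ and any $s'\in I^m$,
\begin{equation}\label{eq:ap2}
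\res(\psi'(s'))=0\ \Longrightarrow\ \eta\le3m\sum_{i=1}^mE_i'(s_i').
\end{equation}

\subsection{Distributed Finite-Time Termination}
Small changes between successive iterates do not bound the optimality gap. The stopping rule is therefore based on the following notion.

\begin{definition}[Certificate]
A pair $(\hat w,\eta)$ with $\hat w_i=(\hat x_i,\hat p_i)$ and $\eta>0$ is a \emph{certificate} if some $w\in\prod_i\Gamma_i$ satisfies
\[
\res(\hat w)+\sum_{i=1}^m\Vert w_i-\hat w_i\Vert\le\eta.
\]
\end{definition}

By \eqref{eq:E}, a solution of \eqref{AP} gives the certificate $(\pi(s),\eta)$, with $w=\psi(s)$.

\begin{proposition}[Joint Feasibility and Accuracy]\label{prop:cert}
Let $(h,x^\circ)$ be an anchor, and put $\kappa=6mh^2+2d_X+2$. If $(\hat w,\eta)$ is a certificate and $\kappa\eta\le\varepsilon\le1$, then
\begin{equation}\label{eq:z}
z=(1-h\eta)\hat x_1+h\eta\,x^\circ
\end{equation}
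is an $\varepsilon$-solution.
\end{proposition}
\begin{proof}
Let $w_i=(x_i,p_i)$ be as in the definition. Then $\Vert x_i-\hat x_1\Vert\le\eta$ and $\Vert\sum_ip_i\Vert\le\eta$. Put $\mu=h\eta\le1/2$. For each $i$,
\[
z=(1-\mu)x_i+\mu u_i,\qquad u_i=x^\circ+\frac{1-\mu}{\mu}(\hat x_1-x_i),
\]
and $u_i\in\mathbb B(x^\circ,1/h)$. Hence $z\in\F_i$, and
\begin{equation}\label{eq:fz}
f_i(z)\le(1-\mu)f_i(x_i)+\mu h\le f_i(x_i)+2h^2\eta.
\end{equation}

Put $P=\sum_i\Vert p_i\Vert$. For $x\in X$, splitting $x_i-x$ at $\hat x_1$ gives
\begin{equation}\label{eq:inner}
\sum_{i=1}^mp_i^\top(x_i-x)\le\eta(P+d_X+1).
\end{equation}
Summing \eqref{eq:pbound} and using \eqref{eq:inner} at $x^\circ$ yields $P\le2mh^2+(P+d_X+1)/2$. Thus $P\le4mh^2+d_X+1$. The subgradient inequalities and \eqref{eq:inner} at a minimizer $x^*$ now give
\[
\sum_{i=1}^mf_i(x_i)\le F^*+\eta(4mh^2+2d_X+2).
\]
Together with \eqref{eq:fz}, this proves $F(z)\le F^*+\kappa\eta$.
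\end{proof}

Algorithm~\ref{alg:safe} reaches such a certificate for all convex data. It is the quantized center-of-gravity method, as in \cite{tl}, applied to Moreau envelopes.

\begin{algorithm}[t]
\caption{Center-of-gravity safeguard}\label{alg:safe}
\begin{algorithmic}[1]
\STATE For $h=1,2,4,\ldots$, publish $N_i(h)$, until an anchor $(h,x^\circ)$ is found.
\STATE Set $\eta=\varepsilon/\kappa$, $\tau=\eta/(2h\kappa)$, $\sigma=\tau\eta/(16m)$, $\zeta=\eta\sigma/(8d_X+16)$, and $K=X+\mathbb B(0,1)$.
\LOOP
\STATE Let $x$ be the centroid of $K$. Agent $i$ computes $x_i=\arg\min_u\{\varphi_i(u)+\Vert u-x\Vert^2/(2\tau)\}$ and $p_i=(x-x_i)/\tau$.
\STATE Publish a dyadic rounding $\hat p_i$ with $\Vert\hat p_i-p_i\Vert\le\zeta/m$. Set $\hat p=\sum_i\hat p_i$.
\STATE If $\Vert\hat p\Vert\le\eta/4$, return \eqref{eq:z} with $\hat x_1=x$.
\STATE $K\leftarrow\{u\in K\mid\hat p^\top(u-x)\le0\}$.
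\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Finite-Time Termination]\label{prop:safe}
Under Assumptions~\ref{as:slater} and~\ref{as:ujsc}, for $\varepsilon\le1/2$, Algorithm~\ref{alg:safe} returns a common $\varepsilon$-solution within $6n\ln(1/\varepsilon)+C$ phases. Its traffic is at most $C\Delta L^2$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:anchor}, Step 1 ends after a number of phases independent of $\varepsilon$. Let $\Phi(x)$ be the sum of the optimal values in Step 4. It is convex and coercive, and its gradient $\nabla\Phi(x)=\sum_ip_i$ is $(m/\tau)$-Lipschitz. Also $(x_i,p_i)\in\Gamma_i$. A minimizer $x_\tau$ of $\Phi$ is the average of its proximal points, so it lies in $X$. Cocoercivity of Lipschitz gradients of convex functions gives
\begin{equation}\label{eq:coco}
\nabla\Phi(x)^\top(x-x_\tau)\ge\frac{\tau}{m}\Vert\nabla\Phi(x)\Vert^2.
\end{equation}
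These standard facts can be found in \cite{bc}.

If Step 6 returns, then $\Vert\nabla\Phi(x)\Vert\le1$. Since $p_i^\top(x_i-x)\le0$, inequality \eqref{eq:pbound} gives $\sum_i\Vert p_i\Vert\le2mh^2+h(d_X+1)\le h\kappa$. For $\hat w_i=(x,\hat p_i)$ and $w_i=(x_i,p_i)$, it follows that
\[
\res(\hat w)+\sum_i\Vert w_i-\hat w_i\Vert\le\eta/4+\tau h\kappa+\zeta\le\eta.
\]
Hence Proposition~\ref{prop:cert} applies.

Otherwise $\Vert\nabla\Phi(x)\Vert\ge\eta/8$. For $u\in\mathbb B(x_\tau,\sigma)$, \eqref{eq:coco} yields
\begin{align*}
\hat p^\top(x-u)&\ge\Vert\nabla\Phi(x)\Vert\Big(\frac\tau m\Vert\nabla\Phi(x)\Vert-\sigma\Big)-\zeta(d_X+2)\\
&\ge\eta\sigma/8-\zeta(d_X+2)=0.
\end{align*}
Thus $K$ always contains $\mathbb B(x_\tau,\sigma)$. Initially $K\subset\mathbb B(x_\tau,d_X+1)$. A halfspace bounded by a hyperplane through the centroid contains at most the fraction $1-1/e$ of the volume \cite{grunbaum}. Hence there are at most $3n\ln((d_X+1)/\sigma)$ cuts, where $\sigma=\varepsilon^2/(32mh\kappa^3)$. Finally, $\Vert p_i\Vert\le(d_X+1)/\tau$, so each record has $O(L)$ bits.
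\end{proof}

\subsection{Distributed Taylor-Surface Consensus Approach for Solving the DRCP}
The inputs of Algorithm~\ref{alg:main} are an accuracy $\varepsilon\le2^{-8}$, a target number of phases $r\ge1$, and a factor $A\ge1$. They determine
\begin{equation}\label{eq:par}
\begin{gathered}
r_\varepsilon=\Big\lceil\frac{\ln\ln L}{\ln(1+1/n)}\Big\rceil,\qquad \bar r=\min\{r,r_\varepsilon\},\\
H=AL^{\beta_{\bar r}},\quad b=\lceil2^{-\bar r}H\rceil,\quad J=\bar r+\lceil\log_2L\rceil.
\end{gathered}
\end{equation}
The records of phase $j\le J$ have $b_j=2^{j-1}b$ bits.

\begin{algorithm}[t]
\caption{Distributed Taylor-surface consensus}\label{alg:main}
\begin{algorithmic}[1]
\STATE Publish the global records. Select the smallest $h$ for which all $m$ blocks are nonempty and give an anchor. If there is none, switch to Algorithm~\ref{alg:safe}.
\STATE Solve \eqref{AP} for these blocks, obtaining charts $\psi$, parameters $s$, and a certificate $(\hat w,\eta)$. If $\eta>1/2$, switch to Algorithm~\ref{alg:safe}. Set $j=1$.
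\WHILE{$\kappa\eta>\varepsilon$}
\STATE If $j=J$, switch to Algorithm~\ref{alg:safe}.
\STATE Set $j\leftarrow j+1$ and $\ell=\lfloor\log_2(1/\eta)\rfloor$.
\STATE Publish the $(k_i,\ell)$-surface of $\psi_i$ at $s_i$, with the largest $k_i$ that fits in $b_j$ bits. If none fits, mark the record empty.
\STATE If no record is empty, solve \eqref{AP} for these surfaces. If its value is below $\eta$, replace $s$ and $(\hat w,\eta)$ by the new solution and certificate.
\ENDWHILE
\STATE Return the point \eqref{eq:z}.
\end{algorithmic}
\end{algorithm}

\subsubsection{The global phase}
No anchor is known at the start, so the first phase tries several values of $h$ at once. The \emph{global record} of agent $i$ has a block of $\lfloor b/2^h\rfloor$ bits for each $1\le h\le\log_2b$. Block $h$ contains $N_i(h)$ and the $(k,1)$-surfaces at $0$ of all charts in the $h$-atlas, with the largest common $k$ that fits. The block is marked empty if $k=1$ does not fit, or if the agent has no $h$-atlas.

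\subsubsection{The local phases}
Afterwards each agent keeps its selected chart and expands it at the current parameter $s_i$. All agents have computed $s_i$, so it is never transmitted. The order $k_i$ is determined by the budget and the accuracy already certified. No error-bound constant has to be known.

\subsection{Convergence Analysis}
Let $\eta_j$ be the value of $\eta$ after phase $j$, and put $\lambda_j=\log_2(1/\eta_j)$.

\begin{proposition}[Convergence Rate]\label{prop:rate}
Under Assumptions~\ref{as:slater}--\ref{as:sub}, there are $b_*\ge1$ and $c_*\in(0,1)$, depending only on the data and the atlases, with the following property. If $b\ge b_*$, then Steps 1 and 2 of Algorithm~\ref{alg:main} do not switch, the anchor does not depend on $b$, and every executed phase $j\le J$ satisfies
\begin{equation}\label{eq:rate}
\lambda_j\ge c_*\,2^j\,b^{1-\theta^j}.
\end{equation}
\end{proposition}
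\begin{proof}
Set $\lambda_0=1$. We show that, for large $b_*$ and some $c_1\in(0,1]$,
\begin{equation}\label{eq:rec}
\lambda_j\ge c_1\,b_j^{1-\theta}\lambda_{j-1}^\theta.
\end{equation}

{\bf 1) The global phase:} Let $h$ be the smallest integer that admits an anchor. For large $b$, all blocks with this index are nonempty, so Step 1 selects it. By Lemma~\ref{lem:taylor}, their surfaces have orders at least $k$, for some $k\ge cb^{1/(n+1)}$. Their errors satisfy $E\le C2^{-k}$ on $I$. The atlases cover the point $w^*$ of Lemma~\ref{lem:anchor}, so \eqref{eq:ap2} gives $\eta_1\le C2^{-k}$. For large $b_*$, this proves $\eta_1\le1/2$ and \eqref{eq:rec} for $j=1$.

{\bf 2) An error bound:} There are finitely many tuples $\psi$ of charts from the $h$-atlases. For each of them, $R(s)=\res(\psi(s))$ is continuous and subanalytic on $I^m$. If $R$ has no zero, its minimum is positive. Otherwise the {\L}ojasiewicz inequality \cite[Theorem 6.4]{bm} bounds the distance from $s$ to the zero set by a constant times a positive power of $R(s)$. After decreasing the power, there are $\alpha\in(0,1]$ and $\eta_*>0$ such that the following holds for every tuple, every $s\in I^m$ and every $\eta\le\eta_*$:
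\begin{equation}\label{eq:loj}
R(s)\le2m\eta\ \Rightarrow\ \exists s'\in I^m:\ R(s')=0,\ \Vert s'-s\Vert_\infty\le\eta^\alpha.
\end{equation}
Enlarge $b_*$ so that $\eta_1\le\eta_*$. The sequence $\eta_j$ is nonincreasing. By \eqref{eq:ap1}, the implication \eqref{eq:loj} applies to the current $s$ after every phase.

{\bf 3) A local phase:} Let $j\ge2$, so that $\lambda_{j-1}/2\le\ell\le\lambda_{j-1}$. If a record is empty, then $b_j\le C\lambda_{j-1}$. Since $\lambda_j=\lambda_{j-1}$, inequality \eqref{eq:rec} holds.

Otherwise Lemma~\ref{lem:taylor} gives $k:=\min_ik_i\ge c(b_j/\ell)^{1/(n+1)}$. Take $s'$ from \eqref{eq:loj} with $\eta=\eta_{j-1}\le2^{-\ell}$. By \eqref{eq:E}, $E_i(s_i')\le C2^{-\alpha k\ell}$. Therefore \eqref{eq:ap2} yields
\[
\lambda_j\ge\alpha k\ell-C\ge c\,b_j^{1-\theta}\lambda_{j-1}^\theta-C.
\]
As $b_j\ge b_*$ and $\lambda_{j-1}\ge1$, the additive constant is absorbed for large $b_*$. This proves \eqref{eq:rec}.

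{\bf 4) Solving the recursion:} Put $c_*=(c_1/2)^{n+1}$. Then \eqref{eq:rate} holds for $j=0$. If it holds for $j-1$, then \eqref{eq:rec} gives $\lambda_j\ge c_1c_*^\theta2^{j-1}b^{1-\theta^j}=c_*2^jb^{1-\theta^j}$.
\end{proof}

The exponent in \eqref{eq:rate} cannot be improved by any algorithm. The next result is proved in the Appendix. Algorithms may be randomized, and their rules are only required to be Borel measurable.

\begin{proposition}[Lower Bound]\label{prop:lower}
For all $n\ge1$, $m\ge2$ and $S\ge1$, there are a periodic graph sequence and a distribution on instances, satisfying Assumptions~\ref{as:slater}--\ref{as:sub} and having analytic strongly convex $F$, with the following property. Let $r,B\ge1$ be integers and let $0<\varepsilon<1$. Suppose that, with probability at least $1/2$, an algorithm stops within $r\Delta$ slots, has traffic at most $B$, and gives agent $1$ an $\varepsilon$-solution. Then $B\ge c_nL^{\beta_r}$, where $c_n>0$ depends only on $n$.
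\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:slater} and~\ref{as:ujsc} hold, and let $L=\log_2(1/\varepsilon)\ge8$.
\begin{itemize}
\item[(a)] For all inputs $r$ and $A$, the agents in Algorithm~\ref{alg:main} stop simultaneously within $J+6n\ln(1/\varepsilon)+C$ phases. They return the same point $z$, which satisfies
\[
g_i(z,y_i)\le0\quad\forall y_i\in Y_i,\ \forall i\in\mathcal V,\qquad F(z)\le F^*+\varepsilon.
\]
\item[(b)] If Assumption~\ref{as:sub} also holds, there are $A_*$, $C$ and $\varepsilon_*>0$, depending only on the data and the atlases, such that the following holds for all $r\ge1$ and $\varepsilon\le\varepsilon_*$. With $A=A_*$, the algorithm stops within $r\Delta$ slots. With $A=1$, it stops within $(r+C)\Delta$ slots. In both cases, its traffic is at most $C\Delta L^{\beta_r}$.
\item[(c)] The order $L^{\beta_r}$ is optimal among algorithms that stop within $r\Delta$ slots, uniformly in $r$, in the sense of Proposition~\ref{prop:lower}.
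\end{itemize}
\end{theorem}
\begin{proof}
Every decision to stop or switch, and every returned point, is computed from published records by a common rule. Thus (a) follows from Propositions~\ref{prop:cert} and~\ref{prop:safe}. Part (c) is Proposition~\ref{prop:lower}.

For (b), $2^{\bar r}$ is bounded by a fixed power of $\ln L$, while $H\ge L$. Hence $b_*\le b\le2^{1-\bar r}H\le H$ for small $\varepsilon$. For $j\ge\bar r$, Proposition~\ref{prop:rate} gives
\[
\lambda_j\ge c_*2^{j-\bar r}H^{1-\theta^{\bar r}}\ge c_*2^{j-\bar r}A^{1/(n+1)}L.
\]
For $\varepsilon\le1/\kappa$, the algorithm stops once $\lambda_j\ge2L$. With $A=A_*=(2/c_*)^{n+1}$, it therefore stops by phase $\bar r$. With $A=1$, it stops by phase $\bar r+\lceil\log_2(2/c_*)\rceil$, which is at most $J$ for small $\varepsilon$.

The budgets double, so in both cases the traffic is at most $C\Delta2^{\bar r}b\le C\Delta L^{\beta_{\bar r}}$. If $\bar r<r$, then $\theta^{\bar r}\le1/\ln L\le1/2$. In that case $L^{\beta_{\bar r}}\le e^2L\le e^2L^{\beta_r}$.
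\end{proof}

\begin{corollary}[Optimal Time at Optimal Traffic]
Under Assumptions~\ref{as:slater}--\ref{as:sub}, Algorithm~\ref{alg:main} with $r=r_\varepsilon$ and $A=1$ has traffic $O(\Delta\log(1/\varepsilon))$ and stops within
\[
\Big(\frac{\ln\ln\ln(1/\varepsilon)}{\ln(1+1/n)}+O(1)\Big)\Delta
\]
slots. In the setting of Proposition~\ref{prop:lower}, traffic $o(\log(1/\varepsilon))$ is impossible. Traffic $O(\log(1/\varepsilon))$ requires the displayed number of slots, up to the $O(1)$ term.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}(b), since $L^{\beta_{r_\varepsilon}}\le e^2L$. The second claim follows from $\beta_r\ge1$. Finally, suppose $c_nL^{\beta_r}\le B\le CL$. As $\beta_r-1\ge\theta^r$, the product $\theta^r\ln L$ is bounded. Hence $r\ge r_\varepsilon-O(1)$.
\end{proof}

\begin{remark}
The constants in (b) depend on the instance, but the lower bound also applies to single instances. Fix $r$, a sequence $\varepsilon_k\to0$, and a deterministic algorithm for each $k$. By Proposition~\ref{prop:lower}, for each large $k$, at least half of the instances are not solved within $r\Delta$ slots with traffic below $c_nL^{\beta_r}$. By Fatou's lemma, some fixed instance has this property for infinitely many $k$.
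\end{remark}

\section{Case Study}
The charts can be written down for the six-agent example of \cite[Section IV]{fuwu}. No simulation is reported here. In that example $X=[-2,2]\times[-1,1]$, $f_i(x)=\Vert x-q_i\Vert^2$, $Y_i=[-1,1]$, and
\[
g_i(x,y)=(x(1)-a_i)^2+2yx(2)-y^2-1,\qquad|a_i|\le3/4.
\]
The maximum over $y$ is attained at $y=x(2)$. Hence $\F_i$ is the unit disc centered at $o_i=(a_i,0)$. Put $u(t)=(\cos4t,\sin4t)$ and $R_i=2mh^2+\max_X\Vert\nabla f_i\Vert$. Two entire maps of $(t_1,t_2)\in I$ form an $h$-atlas:
\begin{align*}
&\big(x,\ \nabla f_i(x)\big),&&x=o_i+t_1u(t_2),\\
&\big(x,\ \nabla f_i(x)+R_i(1+t_1)u(t_2)\big),&&x=o_i+u(t_2).
\end{align*}
The first covers the disc with zero multiplier. The second covers its boundary together with the normal directions.

For quadratic costs, the agents could simply exchange their few parameters. However, after subdividing $I$, the same formulas give atlases for arbitrary convex costs that are analytic near $X$. Such costs are not described by finitely many parameters. Table~\ref{tab:exp} lists the resulting exponents. A second phase already lowers the traffic from order $L^3$ to order $L^{9/5}$.

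\begin{table}[t]
\caption{Optimal traffic exponents for $n=2$}\label{tab:exp}
\centering
\begin{tabular}{cccccc}
\toprule
Phases $r$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$\beta_r$ & $3$ & $9/5$ & $27/19$ & $81/65$ & $243/211$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
A Taylor-surface consensus approach has been developed for the DRCP over UJSC directed networks. It stops at a common, jointly feasible and certified $\varepsilon$-optimal point without strict convexity. For subanalytic data, its dependence on $\varepsilon$ is optimal for every number of floods.

Three questions remain. Firstly, the constants depend on the atlases and on a {\L}ojasiewicz exponent, and their dependence on $m$ and $n$ has not been estimated. Secondly, a practical implementation needs efficient ways to construct charts and to solve \eqref{AP}. Finally, no optimality is claimed for the bounds obtained without Assumption~\ref{as:sub}.

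\section*{Appendix}
This Appendix proves Proposition~\ref{prop:lower}. All constants in it depend only on $n$.

\subsection{The Hard Instances}
Let $X=I$ and $\gamma=1/(10n)$. Consider the random function
\begin{equation}\label{eq:random}
f(x)=\tfrac12\Vert x\Vert^2+\sum_{|\nu|\ge1}\xi_\nu\gamma^{|\nu|}x^\nu,
\end{equation}
where the $\xi_\nu$ are independent and uniform on $[-1,1]$. Let $\Omega$ be the set of all functions of this form, identified with their coefficient sequences. Each is analytic near $X$. Since $\sum_{j\ge1}j^210^{-j}<1/4$, on $X$ we have
\[
\Vert\nabla f(x)-x\Vert\le\tfrac14,\qquad\Vert\nabla^2f(x)-\mathrm{Id}\Vert\le\tfrac14.
\]

Give agents $1$ and $m$ independent copies $f$ and $\tilde f$. Give all other agents the cost $0$. Put $g_i\equiv-1$ and $Y_i=[0,1]$. On each face of $X$, the outward derivative of $F=f+\tilde f$ is positive. Thus the minimizer $x^*$ is interior, and
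\begin{equation}\label{eq:opt}
\nabla\tilde f(x^*)=-\nabla f(x^*).
\end{equation}
By strong convexity, every $\varepsilon$-solution $z$ satisfies $\Vert z-x^*\Vert\le2\sqrt\varepsilon$.

Write $f=f^0+v^\top x$, where $f^0$ has no linear term. The vector $v$ is uniform on $[-\gamma,\gamma]^n$ and independent of $f^0$. Identify $f$ with $(f^0,v)$. For a Borel set $\cB\subset\Omega$ of positive probability, define
\[
\rho_\cB(x,p)=\frac{\Prob_{f^0}\{(f^0,\,p-\nabla f^0(x))\in\cB\}}{(2\gamma)^n\,\Prob(\cB)}.
\]
This is a specific version of the conditional density of $\nabla f(x)$ given $f\in\cB$. In particular, $\int\rho_\cB(x,p)\,dp=1$ for every $x$, and $\rho_\Omega\le(5n)^n$. The next estimate is of Kac--Rice type.

\begin{lemma}\label{lem:rice}
For every fixed $f\in\Omega$ and every Borel set $T\subset X$,
\[
\Prob_{\tilde f}\{\tilde f\in\cB,\ x^*\in T\}\le3^n\Prob(\cB)\int_T\rho_\cB(x,-\nabla f(x))\,dx.
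\]
\end{lemma}
\begin{proof}
Fix $\tilde f^0$ and put $v(x)=-\nabla f(x)-\nabla\tilde f^0(x)$. This map is $3$-Lipschitz on $X$. Let $T'=\{x\in T\mid(\tilde f^0,v(x))\in\cB\}$. By \eqref{eq:opt}, the event forces the linear coefficient of $\tilde f$ to lie in $v(T')$. Its conditional probability is thus at most $(2\gamma)^{-n}3^n\vol T'$. Average over $\tilde f^0$ and apply Fubini's theorem.
\end{proof}

\subsection{An Anti-Concentration Estimate}
The next lemma shows that the graph of $\nabla f$ is very unlikely to stay in a prescribed thin set, even above a small part of $X$. We use the Remez inequality of \cite{bg}: if $Q$ is a polynomial of degree at most $k$ and $T\subset X$ has positive measure, then
\begin{equation}\label{eq:remez}
\sup_X|Q|\le\Big(\frac{4n\vol X}{\vol T}\Big)^k\sup_T|Q|.
\end{equation}

\begin{lemma}\label{lem:anti}
Let $W\subset X\times\R^n$ be a Borel set such that each section $\{p\mid(x,p)\in W\}$ has volume at most $\sigma$. Put $T_f=\{x\in X\mid(x,\nabla f(x))\in W\}$. There is $C_0=C_0(n)$ such that, for all $0<\delta\le1$ and all integers $k\ge1$,
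\[
\Prob\{\vol T_f\ge\delta\}\le\big((C_0/\delta)^{3nk}\sigma\big)^N,\qquad N=\binom{n+k}{n}.
\]
\end{lemma}
\begin{proof}
Put $\omega=(\delta/(16n2^n))^k$. Call $(x_1,\ldots,x_N)\in X^N$ \emph{spread} if, for each $i$, some polynomial $Q_i$ of degree at most $k$ satisfies
\[
\sup_X|Q_i|\le1,\quad Q_i(x_{i'})=0\ \ (i'<i),\quad|Q_i(x_i)|\ge\omega.
\]
The spread tuples form a closed set.

{\bf Step (i): Large sets contain many spread tuples.} Given $i-1<N$ points, some polynomial $Q$ of degree at most $k$ vanishes at them and has $\sup_X|Q|=1$. By \eqref{eq:remez}, the set $\{x\in X\mid|Q(x)|<\omega\}$ has volume less than $\delta/2$. Choose the points one after another. If $\vol T_f\ge\delta$, Fubini's theorem shows that the spread tuples in $T_f^N$ have volume at least $(\delta/2)^N$.

{\bf Step (ii): The gradients at a spread tuple have bounded joint density.} Fix a spread tuple. Let $G$ be the matrix of the linear dependence of $(\nabla f(x_i))_{i\le N}\in\R^{nN}$ on the coefficients $\xi_\nu$ with $1\le|\nu|\le2k+1$. It has at most $\binom{n+2k+1}{n}\le2^nN$ columns.

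Consider the $nN$ polynomials
\[
Q_i(x)^2\big(x(l)-x_i(l)\big),\qquad i\le N,\ l\le n.
\]
Each has zero gradient at $x_{i'}$ for $i'<i$. Its gradient at $x_i$ is $Q_i(x_i)^2$ times the $l$-th unit vector. Drop the constant terms, and let the columns of $Z$ be the coordinates of these polynomials in the basis $\gamma^{|\nu|}x^\nu$. Then $GZ$ is block triangular, and $|\det GZ|\ge\omega^{2nN}$.

Expansion in products of Chebyshev polynomials shows that the absolute values of the coefficients of $Q_i$ sum to at most $C^k$. Hence the columns of $Z$ have norm at most $C^k$, for a larger $C$. By Hadamard's inequality, each maximal minor of $Z$ is at most $C^{kN}$ in absolute value. The Cauchy--Binet expansion of $\det GZ$ has at most $2^{2^nN}$ terms. Therefore some $nN\times nN$ minor of $G$ has absolute value at least $(C^{-k}\omega^{2n})^N$.

Condition on all coefficients $\xi_\nu$ outside this minor. The vector of gradients is then an invertible affine image of a uniform point of $[-1,1]^{nN}$. Its density is at most $(C^k\omega^{-2n})^N$. Consequently,
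\[
\Prob\{x_1,\ldots,x_N\in T_f\}\le(C^k\omega^{-2n}\sigma)^N.
\]

{\bf Step (iii): Integration.} Integrate the last bound over all spread tuples and use Step (i):
\[
(\delta/2)^N\,\Prob\{\vol T_f\ge\delta\}\le(2^nC^k\omega^{-2n}\sigma)^N.
\]
The claim follows from the definition of $\omega$ and $2nk+1\le3nk$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
{\bf Step (i): Reduction to two parties.} Let $\mathcal G(t)$ be the bidirectional path $1,2,\ldots,m$ when $t\equiv S-1\pmod S$, and let it have no edges between distinct agents otherwise. Assumption~\ref{as:ujsc} holds. Fix the random choices of the algorithm so that its success probability is still at least $1/2$. Force each agent to stop before it exceeds $B$ bits or $r\Delta$ slots. This does not affect successful executions. Each agent now has at most $4^B$ possible message sequences.

A phase contains $m-1$ slots with edges. Thus a message sent by one end of the path cannot influence a message sent by the other end in the same phase. The interior agents have fixed data. Hence the messages of agent $1$ in phase $j$ are determined by $f$ and the messages of agent $m$ in earlier phases, and symmetrically. The output $z$ of agent $1$ is determined by $f$ and all messages of agent $m$.

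Let $\Pi_j$ consist of the messages of agents $1$ and $m$ in the first $j$ phases. Let $\cA_j\subset\Omega$ be the set of inputs for which agent $1$ sends its messages in $\Pi_j$, when agent $m$ sends those in $\Pi_{j-1}$. Define $\cB_j$ symmetrically, and put $\cA_0=\cB_0=\Omega$. These sets have the following properties.
\begin{itemize}
\item The pairs $(f,\tilde f)$ that produce $\Pi_j$ form the rectangle $\cA_j\times\cB_j$. Thus, for fixed $f$, the possible sets $\cB_j$ partition $\Omega$.
\item The set $\cA_j$ is determined by $f$ and $\Pi_{j-1}$.
\item For each $j$, there are at most $16^B$ possible sets $\cA_j$.
\end{itemize}
The symmetric statements also hold. Sets $\cA_j$ or $\cB_j$ of probability zero occur with probability zero and are ignored.

Let $\Lambda$ be a sufficiently large constant. It suffices to prove
\begin{equation}\label{eq:goal}
L\le C\,B^{1-\theta^r},
\end{equation}
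since $1\le\beta_r\le n+1$ then gives $B\ge c_nL^{\beta_r}$.

{\bf Step (ii): The case $B^{\theta^{r-1}}<\Lambda$.} For fixed $f$, the output takes at most $4^B$ values. Lemma~\ref{lem:rice} with $\cB=\Omega$ gives
\[
\tfrac12\le4^B(15n)^n(4\sqrt\varepsilon)^n.
\]
Hence $L\le CB\le C\Lambda B^{1-\theta^r}$, which is \eqref{eq:goal}.

{\bf Step (iii): Exceptional inputs.} From now on let $B^{\theta^{r-1}}\ge\Lambda$. Put $\ell_j=\Lambda B^{1-\theta^j}$ for $0\le j\le r$. Then $\Lambda\le\ell_{j-1}\le B$ for $1\le j\le r$. With $u_j=(B/\ell_{j-1})^{1/(n+1)}\ge1$, we have
\begin{equation}\label{eq:ell}
\ell_j=\Lambda^{1/(n+1)}u_j\ell_{j-1}\ge2\ell_{j-1}.
\end{equation}
Define
\[
W_j(\cA)=\{(x,p)\mid\rho_\cA(x,p)>e^{\ell_j}\}.
\]
Its sections have volume at most $e^{-\ell_j}$. Call $f$ \emph{$j$-exceptional} if, for at least one of the possible sets $\cA_j$,
\[
\vol\{x\in X\mid(x,\nabla f(x))\in W_j(\cA_j)\}\ge e^{-2\ell_{j-1}}.
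\]

Apply Lemma~\ref{lem:anti} with $k=\lceil u_j\rceil\le2u_j$, $\delta=e^{-2\ell_{j-1}}$ and $\sigma=e^{-\ell_j}$. For $\Lambda\ge\ln C_0$, the probability for one set is at most $\exp(-N(\ell_j-9nk\ell_{j-1}))$. Since $N\ge u_j^n/n!$, \eqref{eq:ell} gives
\[
N(\ell_j-9nk\ell_{j-1})\ge\frac{\Lambda^{1/(n+1)}-18n}{n!}\,B\ge4B
\]
for large $\Lambda$. A union bound yields
\begin{equation}\label{eq:exc}
\Prob\{f\text{ is $j$-exceptional}\}\le16^Be^{-4B}\le e^{-\ell_{j-1}}.
\end{equation}

{\bf Step (iv): Induction over the phases.} Define the events
\begin{align*}
U_j&=\{(x^*,\nabla f(x^*))\in W_j(\cA_j)\},\\
V_j&=\{(x^*,\nabla\tilde f(x^*))\in W_j(\cB_j)\}.
\end{align*}
They express that the messages have located an agent's gradient at $x^*$ too precisely. For $e^\Lambda\ge(5n)^n$, both $U_0$ and $V_0$ are empty.

Fix an $f$ that is not $j$-exceptional, and a value of $\Pi_{j-1}$ consistent with it. These determine both $\cB_{j-1}$ and $\cA_j$. By \eqref{eq:opt}, on $U_j\setminus V_{j-1}$ the minimizer lies in the set $T$ of all $x\in X$ with
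\[
(x,\nabla f(x))\in W_j(\cA_j),\qquad\rho_{\cB_{j-1}}(x,-\nabla f(x))\le e^{\ell_{j-1}}.
\]
We have $\vol T<e^{-2\ell_{j-1}}$. By Lemma~\ref{lem:rice},
\[
\Prob_{\tilde f}\{\tilde f\in\cB_{j-1},\ x^*\in T\}\le3^n\Prob(\cB_{j-1})e^{-\ell_{j-1}}.
\]
Sum over the partition, average over $f$, and add \eqref{eq:exc}. This gives
\[
\Prob(U_j\setminus V_{j-1})\le(1+3^n)e^{-\ell_{j-1}}.
\]
The same bound holds for $V_j\setminus U_{j-1}$. Considering the first $j$ at which $U_j\cup V_j$ occurs, and using \eqref{eq:ell}, we obtain
\[
\Prob(V_r)\le2(1+3^n)\sum_{j\ge0}e^{-2^j\Lambda}\le\tfrac14
\]
for large $\Lambda$.

{\bf Step (v): The output.} The pair $(f,\Pi_r)$ determines $z$ and $\cB_r$. Apply Lemma~\ref{lem:rice} to the set of $x\in X$ with $\Vert x-z\Vert\le2\sqrt\varepsilon$ and $\rho_{\cB_r}(x,-\nabla f(x))\le e^{\ell_r}$. Summing and averaging as before gives
\[
\tfrac12\le\Prob(V_r)+3^ne^{\ell_r}(4\sqrt\varepsilon)^n.
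\]
Thus $(n/2)\ln(1/\varepsilon)\le\Lambda B^{1-\theta^r}+\ln(4\cdot12^n)$. This implies \eqref{eq:goal}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{nedic} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 4, 2010.
\bibitem{bental} A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, \emph{Robust Optimization}. Princeton Univ. Press, 2009.
\bibitem{you} K. You, R. Tempo, and P. Xie, ``Distributed algorithms for robust convex optimization via the scenario approach,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 3, 2019.
\bibitem{burger} M. B\"urger, G. Notarstefano, and F. Allg\"ower, ``A polyhedral approximation framework for convex and robust distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 2, 2014.
\bibitem{aravind} A. Aravind, D. Chatterjee, and A. Cherukuri, ``Distributed alternating gradient descent for convex semi-infinite programs over a network,'' arXiv:2408.11937, 2024.
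\bibitem{fuwu} J. Fu and X. Wu, ``A cutting-surface consensus approach for distributed robust optimization of multi-agent systems,'' arXiv:2309.03519, 2023.
\bibitem{mitsos} A. Mitsos, ``Global optimization of semi-infinite programs via restriction of the right-hand side,'' \emph{Optimization}, vol. 60, 2011.
\bibitem{wufu} X. Wu and J. Fu, ``Distributed robust optimization for multi-agent systems with guaranteed finite-time convergence,'' arXiv:2309.01201, 2023.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, no. 3, 1987.
\bibitem{vww} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' arXiv:1906.05832, 2019.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
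\bibitem{akz} S. Assadi, N. Karpov, and Q. Zhang, ``Distributed and streaming linear programming in low dimensions,'' in \emph{Proc. ACM PODS}, 2019.
\bibitem{seidel} T. Seidel and K.-H. K\"ufer, ``An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence,'' arXiv:1910.13798, 2019.
\bibitem{gebken} B. Gebken and M. Ulbrich, ``Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models,'' arXiv:2603.23236, 2026.
\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, no. 2, 1959.
\bibitem{yomdin} Y. Yomdin, ``Smooth parametrizations in dynamics, analysis, diophantine and computational geometry,'' \emph{Japan J. Ind. Appl. Math.}, vol. 32, 2015.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, no. 1, 1993.
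\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{vdm} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, no. 2, 1996.
\bibitem{bm} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol. 7, 1973.
\end{thebibliography}
\end{document}
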